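\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\nnz}{\mathbf{nnz}}
\newcommand{\tot}{\mathfrak{S}}
\newcommand{\sens}{\boldsymbol{\sigma}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}\newcommand{\mV}{\mathbf{V}}
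\newcommand{\mW}{\mathbf{W}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{How Many Sensitivity Computations\\ Does the Total $\ell_p$ Sensitivity Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total $\ell_p$ sensitivity of an $n\times d$ matrix governs the number of rows that sensitivity sampling keeps. Padmanabhan, Woodruff, and Zhang approximate it using $O(d^{|p/2-1|})$ sensitivity computations, each of which is an $\ell_p$ regression. We ask how many computations are needed.

We determine this number up to a constant factor for every $p\ge1$, for algorithms that see the Lewis weights and constant-accuracy sensitivities of linear combinations of the rows. It is $\Theta(\log\log d)$ for $p=1$, it is $O(1)$ for $1<p\le 2$, and it is $\Theta(d^{(p-2)^2/(2p-2)})$ for $p>2$. For $1<p<2$, a single computation gives a constant factor approximation. The algorithms are nonadaptive, and the lower bounds allow adaptivity. We then bypass the lower bound for $p>2$ by solving most regressions only partially. This gives a $(1\pm\gamma)$-approximation in time $\Otil(\nnz(\mA)+d^\omega+\gamma^{-5}d^{p/2+1})$, whereas the previous bound has a term of at least $d^p$.
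\end{abstract}

\section{Introduction}

A common way to shrink a regression problem with a tall matrix $\mA\in\R^{n\times d}$ is to keep a weighted random sample of its rows. Sensitivity sampling~\cite{LS10} picks each row according to the largest share of the objective that it can ever contribute. The size of the sample is controlled by the sum of these shares, called the total sensitivity. When $p>2$ and this sum is small, the sample can be far smaller than the one given by Lewis weights~\cite{WY23a}. One would therefore like to know the sum before paying for its terms, each of which requires an $\ell_p$ regression.

Padmanabhan, Woodruff, and Zhang~\cite{PWZ23} made this estimation task a problem in its own right, and they measured its cost in sensitivity computations. They sample $O(d^{|p/2-1|})$ rows by Lewis weights and average their rescaled sensitivities. For $p=1$ this takes $O(\sqrt d)$ regressions. For $p>2$ it takes $O(d^{p/2-1})$ regressions on a matrix with about $d^{p/2}$ rows, so the running time bound is at least $d^p$. This suggests the following question.
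\begin{center}
\emph{Is the total sensitivity any more expensive than a single sensitivity?}
\end{center}

\subsection{Our contributions}

We answer the question in terms of both the number of computations and the running time. We begin with the quantities and the model.

\begin{definition}[\textbf{$\ell_p$ sensitivities}~\cite{LS10,PWZ23}]
Let $\mA\in\R^{n\times d}$ have rank $d$ and rows $\va_1,\dots,\va_n$. The sensitivity of $\vv\in\R^d$ with respect to $\mA$, and the total sensitivity of $\mA$, are
\[
\sens_p^{\mA}(\vv)=\max_{\vx\ne\mathbf 0}\frac{|\vv^\top\vx|^p}{\|\mA\vx\|_p^p}
\qquad\text{and}\qquad
\tot_p(\mA)=\sum_{i=1}^n\sens_p^{\mA}(\va_i).
\]
\end{definition}

\begin{definition}[\textbf{Black-box algorithms}]\label{def:model}
Fix an accuracy $\eta\in(0,1/2)$. A \emph{sensitivity computation} takes a query $\vc\in\R^n$ and replies with an arbitrary number in $(1\pm\eta)\sens_p^{\mA}(\mA^\top\vc)$. A \emph{black-box algorithm} is given $n$, $d$, $p$, and $(1\pm\eta)$-approximations of all $\ell_p$ Lewis weights of $\mA$. Its only other access to $\mA$ is through sensitivity computations. It may be randomized and adaptive.
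\end{definition}

The algorithms of~\cite{PWZ23} for all sensitivities and for the total sensitivity (Algorithms~1 and~2 there) are both of this kind. The first queries signed sums of rows, and the second queries single rows. Table~\ref{tab} summarizes what we prove in this model.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $p=1$ & $1<p<2$ & $p>2$\\
\midrule
\cite[Theorem 3.5]{PWZ23} & $O(\sqrt d)$ & $O(d^{1-p/2})$ & $O(d^{p/2-1})$\\
This paper & $\Theta(\log\log d)$ & $O(1)$ & $\Theta\bigl(d^{(p-2)^2/(2p-2)}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Sensitivity computations needed for a constant factor approximation of $\tot_p(\mA)$. For $p=2$ none are needed, since $\tot_2(\mA)=d$.}\label{tab}
\end{table}

\begin{description}[style=unboxed,leftmargin=0cm]
\item[(1)] \textbf{Black-box algorithms.} Let $Q_p(d)$ be $\log\log d$ for $p=1$, $1$ for $1<p<2$, and $d^{(p-2)^2/(2p-2)}$ for $p>2$.

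\begin{theorem}[\textbf{Upper bounds}; informal version of Theorems~\ref{thm:one} and~\ref{thm:upper}]\label{inf:upper}
For every constant $\gamma>0$, $O(Q_p(d))$ nonadaptive sensitivity computations give a $(1\pm O(\gamma+\eta))$-approximation of $\tot_p(\mA)$. A single computation gives an $O(1)$-approximation for $1<p<2$ and an $O(\log\log d)$-approximation for $p=1$.
\end{theorem}

\item[(2)] \textbf{Lower bounds.} Neither the double logarithm nor the exponent can be improved. For $p=1$, the approximation factor of a single computation is also optimal.

\begin{theorem}[\textbf{Lower bounds}; informal version of Theorems~\ref{thm:lb1} and~\ref{thm:lbp}]
Let $p=1$ or $p>2$, and let $\eta$ be any constant. A black-box algorithm that approximates $\tot_p(\mA)$ within a factor $K$ makes $\Omega(Q_p(d)/K)$ sensitivity computations, even when $n$ is polynomial in $d$.
\end{theorem}

\item[(3)] \textbf{A faster algorithm for $p>2$.} These lower bounds concern Definition~\ref{def:model}, and they are not bounds on running time. Our last algorithm leaves the model by abandoning a regression once its answer is known to be too small to matter.

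\begin{theorem}[\textbf{Running time}; informal version of Theorem~\ref{thm:time}]\label{inf:time}
For $p>2$, a $(1\pm\gamma)$-approximation of $\tot_p(\mA)$ can be computed in time $\Otil(\nnz(\mA)+d^\omega+\gamma^{-5}d^{p/2+1})$.
\end{theorem}

The term $d^{p/2+1}$ is the number of entries in the subspace embedding on which one sensitivity computation of~\cite{PWZ23} runs. So for every $p$, up to logarithmic factors, the total sensitivity takes no more time than one such computation.
\end{description}

\subsection{Related work}

Sensitivities were introduced by Langberg and Schulman~\cite{LS10}. Woodruff and Yasuda~\cite{WY23a} studied the range of $\tot_p$ and its effect on sample size. Lewis weights~\cite{CP15} approximate the sensitivities within a factor $d^{|p/2-1|}$; see~\cite{CD21} for $p<2$ and~\cite{Pad26} for $p>2$. The latter work improves the bound of~\cite{PWZ23} for the maximum sensitivity. For the total sensitivity, we know of no published improvement on~\cite{PWZ23} and of no lower bound on the number of computations.

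Querying signed sums of rows is an idea of~\cite{PWZ23}. Heavy-tailed multipliers come from norm estimation in streams~\cite{Ind06}, and their relation to Rademacher type is classical~\cite[Chapter~9]{LT91}. The closest work to Theorem~\ref{inf:upper} is the precision sampling of Andoni, Krauthgamer, and Onak~\cite{AKO11}. They use the same multipliers as we do, and they sketch $\ell_p$ sums of a normed space in terms of its type, with logarithmic overhead. We apply their idea to the norm defined by sensitivities. Our estimator and analysis avoid the overhead, which for $p<2$ would exceed the answer itself.

The lower bound for $p=1$ rests on Montgomery-Smith's theorem on Rademacher sums~\cite{MS90}. Theorem~\ref{inf:time} uses preconditioned stochastic gradient descent with importance sampling, as in~\cite{YCRM16,DLS18}. Spending little effort on most samples is the principle behind multilevel Monte Carlo~\cite{Gil08} and the squeeze method of rejection sampling~\cite{Dev86}.

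\section{Notation and preliminaries}

Matrices and vectors are in boldface. We fix $p\ge1$ and let $q=p/(p-1)$. Constants may depend on $p$, and $\Otil$ hides factors polylogarithmic in $n$ and $1/\gamma$. We write $\omega$ for an exponent at which matrices can be multiplied, and we count arithmetic operations. We assume that $\mA$ has no zero rows, that $d$ exceeds a large constant, and that $\gamma$ is below a small constant. The two lemmas of this section are standard and are proved in Appendix~\ref{app:general}.

\paragraph{Sensitivities as a norm.} Write $\|\vv\|_*=\sens_p^{\mA}(\vv)^{1/p}$ and $\sigma_i=\|\va_i\|_*^p$. This is the norm dual to $\vx\mapsto\|\mA\vx\|_p$, so
\begin{equation}\label{eq:dual}
\|\vv\|_*=\min\{\|\vy\|_q:\mA^\top\vy=\vv\}.
\end{equation}

\begin{lemma}[Type]\label{lem:type}
Let $\epsilon_j$ be independent uniform signs and let $\vv_j\in\R^d$. For $p<2$ we have $\E\|\sum_j\epsilon_j\vv_j\|_*^2\le T\sum_j\|\vv_j\|_*^2$, where $T=q-1$ if $p>1$ and $T=O(\log d)$ if $p=1$. For $p>2$ we have $\E\|\sum_j\epsilon_j\vv_j\|_*^q\le\sum_j\|\vv_j\|_*^q$.
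\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $\vx_j$ be independent random vectors with $\|\vx_j\|_*\le\tau$ and $\sum_j\E\|\vx_j\|_*^2\le V$, and let $\vx=\sum_j\vx_j$. For every $\ell\ge1$, we have $\Pr[\|\vx\|_*\ge\E\|\vx\|_*+2\ell\tau]\le(V/\tau^2)^\ell$.
\end{lemma}

\paragraph{Lewis weights.} For $\vw\in\R^n_{>0}$, let $\mW=\mathrm{diag}(\vw)$ and $\mM(\vw)=\mA^\top\mW^{1-2/p}\mA$. The Lewis weights $\overline\vw$ are the unique solution of
\begin{equation}\label{eq:lewis}
\va_i^\top\mM(\vw)^{-1}\va_i=w_i^{2/p}\quad\text{for all }i\in[n],
\end{equation}
and they sum to $d$.

\begin{fact}[{\cite[Proposition 1.7]{Pad26}}]\label{fact:compare}
For $p>2$, we have $\overline w_i\le\sigma_i\le d^{p/2-1}\overline w_i$. In particular, $\tot_p(\mA)\ge d$.
\end{fact}

\begin{fact}[{\cite[Lemmas 5.3 and 5.4]{CP15}}]\label{fact:stable}
If $\vw$ satisfies every equation in~\eqref{eq:lewis} up to a factor $\alpha$, then $\vw$ is within a factor $\alpha^c$ of $\overline\vw$ entrywise. Here $c=1$ for $p=1$ and $c=O(\sqrt d)$ for $p>2$.
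\end{fact}

\begin{fact}[{\cite[Lemma 2.5]{JLS22}, \cite[Theorem 1.3]{WY23b}, \cite{CLM15}}]\label{fact:pre}
For $p>2$, in time $\Otil(\nnz(\mA)+d^\omega)$ one can find, with high probability, $\vw\in\R^n_{>0}$ and $\mR\in\R^{d\times d}$ such that $d\le\|\vw\|_1\le2d$, $\va_i^\top\mM(\vw)^{-1}\va_i\le w_i^{2/p}$ for all $i$, and $\frac12\mI\preceq\mR^\top\mM(\vw)\mR\preceq\mI$.
\end{fact}

Here $\vw$ is a vector of Lewis weight overestimates, and $\mR$ is the inverse of a Cholesky factor of a spectral approximation to $\mM(\vw)$.

\paragraph{Subspace embeddings.} For $p\le2$, Lewis weight sampling gives in time $\Otil(\nnz(\mA)+d^\omega)$ a matrix $\mS\mA$ with $d\cdot\mathrm{polylog}(d)$ rows that preserves every $\|\mA\vx\|_p$ to any desired constant accuracy~\cite{CP15}. A sensitivity computation is then one regression, $\min\{\|\mS\mA\vx\|_p^p:\vv^\top\vx=1\}$. Following~\cite{PWZ23}, we denote its cost by $\mathsf{LP}(\Otil(d),d,p)$.

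\section{Approximating the total sensitivity}

Our black-box algorithms multiply the rows by heavy-tailed random numbers and add them up. The largest term has a distribution determined by the total sensitivity, and the other terms mostly cancel.

To make this precise, take $p\ne2$ and vectors $\vv_1,\dots,\vv_m$, and set
\[
\rho=\begin{cases}1&p<2,\\ m^{q/p-1}&p>2,\end{cases}
\qquad
\kappa=\begin{cases}C\log\log d&p=1,\\ C&p>1,\end{cases}
\qquad
\ell=\max(2,\lceil p\rceil),
\]
where $C\ge100$ is a large constant. Draw independent multipliers
\begin{equation}\label{eq:mult}
c_j=\xi_j\zeta_j^{-1/p},\qquad \zeta_j\text{ uniform in }(0,1],\qquad
\xi_j=\begin{cases}\pm1&\text{with probability }\rho/2\text{ each},\\0&\text{otherwise.}\end{cases}
\end{equation}
In the analysis we scale the vectors so that $\sum_j\|\vv_j\|_*^p=1$. The sizes $z_j=\|c_j\vv_j\|_*$ then satisfy
\begin{equation}\label{eq:tail}
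\sum_j\Pr[z_j>u]=\rho\sum_j\min(1,\|\vv_j\|_*^pu^{-p})\le\rho u^{-p},\quad\text{with equality for }u\ge1.
\end{equation}

\begin{lemma}[Small terms cancel]\label{lem:small}
Let $\vy_\tau=\sum_{j:z_j\le\tau}c_j\vv_j$. For $\tau\ge\kappa$, we have $\E\|\vy_\tau\|_*\le\tau$ and $\Pr[\|\vy_\tau\|_*\ge(2\ell+1)\tau]=O(\rho\tau^{-2p})$.
\end{lemma}

\begin{proof}
Let $V_\tau=\sum_j\E[z_j^2;\,z_j\le\tau]$. By Lemma~\ref{lem:conc}, it suffices to prove the bound on the mean and that $(V_\tau/\tau^2)^\ell=O(\rho\tau^{-2p})$. We apply Lemma~\ref{lem:type} conditionally on the $|c_j|$.

For $p<2$, \eqref{eq:tail} gives $V_\tau\le\int_0^\tau2u^{1-p}\,du=\frac2{2-p}\tau^{2-p}$, so $(V_\tau/\tau^2)^2=O(\tau^{-2p})$. If $p>1$, then $\E\|\vy_\tau\|_*\le\sqrt{TV_\tau}\le\tau$ for large $C$. If $p=1$, we use Lemma~\ref{lem:type} for the terms with $z_j\le1/T$ and the triangle inequality for the rest:
\[
\E\|\vy_\tau\|_*\le\sqrt{TV_{1/T}}+\sum_j\E[z_j;\,1/T<z_j\le\tau]\le\sqrt2+1+\int_{1/T}^\tau\frac{du}u\le3+\ln(T\tau).
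\]
Since $T=O(\log d)$ and $\tau\ge C\log\log d$, this is at most $\tau$.

For $p>2$ and $s\in\{q,2\}$, H\"older's inequality gives
\[
\sum_j\E z_j^s=\frac{p\rho}{p-s}\sum_j\|\vv_j\|_*^s\le\frac{p\rho}{p-s}\,m^{1-s/p}=\frac p{p-s}\,m^{(q-s)/p}.
\]
The case $s=q$ shows that $\E\|\vy_\tau\|_*=O(1)$, which is at most $\tau$. The case $s=2$ shows that $V_\tau^\ell=O(m^{q-2})$. This is $O(\rho)$, because $q/p=q-1$.
\end{proof}

\begin{theorem}[One computation]\label{thm:one}
Let $1\le p<2$ and $c_i=\xi_i\zeta_i^{-1/p}$, where the $\xi_i$ are uniform in $[-1,1]$, the $\zeta_i$ are uniform in $(0,1]$, and all are independent. With probability at least $0.9$,
\[
500^{-p}\,\tot_p(\mA)\le\sens_p^{\mA}(\mA^\top\vc)\le(100\kappa)^p\,\tot_p(\mA).
\]
\end{theorem}

\begin{proof}
Take $\vv_i=\va_i/\tot_p(\mA)^{1/p}$, and let $z_i=\zeta_i^{-1/p}\|\vv_i\|_*$ and $Y=\|\sum_ic_i\vv_i\|_*$. By~\eqref{eq:tail}, all $z_i$ are at most $\kappa$ with probability at least $0.99$. By convexity, replacing signs with uniform variables in $[-1,1]$ does not increase $\E\|\vy_\kappa\|_*$. So Lemma~\ref{lem:small} and Markov's inequality give $Y\le100\kappa$ with probability at least $0.98$.

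In the other direction, $\Pr[\max_iz_i\le1/5]\le\prod_i\exp(-5^p\|\vv_i\|_*^p)<0.01$. Condition on everything except the $\xi_i$ of the largest $z_i$. By the triangle inequality, the values of $\xi_i$ for which $Y\le z_i/100$ lie in an interval of length $2/100$. Hence $Y\ge1/500$ with probability at least $0.98$.
\end{proof}

\subsection{Estimating the total sensitivity with the fewest computations}

For an accurate estimate we use the upper tail of the sensitivity of the sum, where one term dominates. Let $s_\star=((2\ell+1)\kappa)^p\gamma^{-2p-1}$.

\begin{algorithm}[ht]
\caption{\textbf{Black-Box Approximation of the Total $\ell_p$ Sensitivity}}\label{alg:bb}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Black-box access to $\mA$, a scalar $p\ne2$, and an accuracy $\gamma$
\Statex \textbf{Output:} A scalar in $(1\pm O(\gamma+\eta))\tot_p(\mA)$, with probability $0.99$
\State If $p<2$, let $m=n$ and $\vv_j=\va_j$
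\State If $p>2$, draw $m=\Theta(\gamma^{-2}d^{p/2-1})$ indices $i_j$ with probabilities $\pi_i$ proportional to the approximate Lewis weights, and let $\vv_j=(m\pi_{i_j})^{-1/p}\va_{i_j}$
\State Set $k=\Theta(\gamma^{-2})$ and $Q=\lceil2ks_\star/\rho\rceil$
\State Compute $\sens_p^{\mA}(\sum_jc_j\vv_j)$ for $Q$ independent draws of the multipliers~\eqref{eq:mult}
\State \textbf{Return} $\frac k{\rho Q}$ times the $k$-th largest reply
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:bb} makes $O(\gamma^{-2p-5}Q_p(d))$ nonadaptive sensitivity computations. With probability at least $0.99$, its output lies in $(1\pm O(\gamma+\eta))\tot_p(\mA)$. For $p<2$ and constant $\gamma$ and $\eta$, it runs in time $\Otil(\nnz(\mA)+d^\omega+\mathsf{LP}(\Otil(d),d,p))$.
\end{theorem}

\begin{proof}
Let $S=\sum_j\|\vv_j\|_*^p$. For $p<2$ we have $S=\tot_p(\mA)$. For $p>2$, $S$ is the estimator of~\cite{PWZ23}. Its mean is $\tot_p(\mA)$, and by Fact~\ref{fact:compare} its variance is at most $\frac1m\sum_i\sigma_i^2/\pi_i=O(d^{p/2-1}\tot_p(\mA)^2/m)$. Thus $S\in(1\pm\gamma)\tot_p(\mA)$ with probability $0.999$. We condition on the $\vv_j$ and scale so that $S=1$.

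Let $Y=\|\sum_jc_j\vv_j\|_*$ and $Z=\max_jz_j$. By~\eqref{eq:tail} and inclusion-exclusion, $\Pr[Z>u]=\rho u^{-p}-O(\rho u^{-2p})$ for $u\ge1$. Fix $t$ with $t^p\ge s_\star$, and put $\tau=\gamma t/(2\ell+1)\ge\kappa$. The probability that two of the $z_j$ exceed $\tau$ is at most $\rho^2\tau^{-2p}$. If at most one does and $\|\vy_\tau\|_*\le\gamma t$, then $|Y-Z|\le\gamma t$. Lemma~\ref{lem:small} therefore gives
\[
\Pr[Y>t]=(1\pm O(\gamma))\rho t^{-p}\pm O(\rho(\gamma t)^{-2p})=(1\pm O(\gamma))\rho t^{-p},
\]
where the last step uses $t^p\ge\gamma^{-2p-1}$.

Let $s_0=\rho Q/k\ge2s_\star$, and let $C'$ be a large constant. Among the $Q$ copies of $Y^p$, the number above $(1+C'\gamma)s_0$ is binomial with mean at most $(1-\gamma)k$. The number above $(1-C'\gamma)s_0$ is binomial with mean at least $(1+\gamma)k$. By Chebyshev's inequality, the $k$-th largest copy lies in $(1\pm C'\gamma)s_0$ with probability $0.999$. The errors in the replies change this order statistic by a factor $1\pm\eta$, which proves correctness.

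\paragraph{Cost.} We have $Q=O(\kappa^p\gamma^{-2p-3}/\rho)$. For $p>2$,
\[
1/\rho=m^{(p-2)/(p-1)}=O\bigl(\gamma^{-2}d^{(p-2)^2/(2p-2)}\bigr).
\]
For $p<2$, we build one subspace embedding and form each query vector in time $O(\nnz(\mA))$.
\end{proof}

\subsection{Estimating the total sensitivity faster for $p>2$}

Take $\vw$ and $\mR$ from Fact~\ref{fact:pre}, and define
\[
D=\|\vw\|_1,\qquad \vu_i=w_i^{-1/p}\mR^\top\va_i,\qquad f(\vx)=\|\mA\mR\vx\|_p^p=\sum_iw_i|\vu_i^\top\vx|^p .
\]
Since $\mR\mR^\top\preceq\mM(\vw)^{-1}$, we have $\|\vu_i\|_2\le1$. We also have $\frac12\mI\preceq\sum_iw_i\vu_i\vu_i^\top\preceq\mI$. These bounds and H\"older's inequality give
\begin{equation}\label{eq:round}
f(\vx)\le\|\vx\|_2^p\le\Gamma f(\vx),\qquad\text{where }\Gamma=2^{p/2}D^{p/2-1}.
\end{equation}
For $t\ge1$ we consider the regularized problems
\[
\phi_t(\vx)=tf(\vx)+\|\vx\|_2^p,\qquad\psi_t(i)=\max_{\vx\ne\mathbf0}\frac{|\vu_i^\top\vx|^p}{\phi_t(\vx)}.
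\]
From~\eqref{eq:round} and $\sigma_i=w_i\max_\vx|\vu_i^\top\vx|^p/f(\vx)$, we get $\frac12\|\vu_i\|_2^p\le\psi_1(i)\le\|\vu_i\|_2^p$ and
\begin{equation}\label{eq:psi}
\tfrac12\psi_t(i)\le\psi_{2t}(i)\le\psi_t(i)\le1,\qquad
\frac{\sigma_i}{(t+\Gamma)w_i}\le\psi_t(i)\le\frac{\sigma_i}{tw_i}.
\end{equation}
Algorithm~\ref{alg:fast} is a rejection sampler that solves these problems for $t=1,2,4,\dots$. Level $t$ costs time proportional to $t$, and the fraction of trials that reach it is $O(\tot_p(\mA)/(Dt))$. So the same cost bound holds at every level.

\begin{algorithm}[ht]
\caption{\textbf{Approximating the Total $\ell_p$ Sensitivity by Early Rejection}}\label{alg:fast}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Matrix $\mA$, a scalar $p>2$, and an accuracy $\gamma$
\Statex \textbf{Output:} A scalar in $(1\pm O(\gamma))\tot_p(\mA)$, with probability $0.99$
\State Compute $\vw$ and $\mR$. Let $t_\star$ be the least power of two above $\Gamma/\gamma$, and let $k=\Theta(\gamma^{-2})$
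\Repeat
\State Start a trial: draw $i$ with probability $w_i/D$ and $\zeta$ uniformly from $[0,1]$, and set $\widehat\psi=\|\vu_i\|_2^p$
\For{$t=1,2,4,\dots,t_\star$}
\State Replace $\widehat\psi$ by an estimate of $\psi_t(i)$, using Lemma~\ref{lem:sgd}
\State If $\zeta>\widehat\psi$, reject and end the trial
\EndFor
\State Accept the trial if it was not rejected
\Until{$k$ trials have been accepted}
\State \textbf{Return} $kDt_\star$ divided by the number of trials
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sgd}
Given $i$, $t\ge1$, and $\widehat\psi\in[\psi_t(i),4\psi_t(i)]$, one can compute a number in $[\psi_t(i),(1+\gamma)\psi_t(i)]$, with probability $1-\delta$, in time $O(td^2\gamma^{-2}\log^2(2/\delta))$.
\end{lemma}

\begin{proof}
We must approximate $\phi^\star=1/\psi_t(i)=\min\{\phi_t(\vx):\vu_i^\top\vx=1\}$. Let $\varrho=(4/\widehat\psi)^{1/p}$, so that $\phi^\star\le\varrho^p\le4\phi^\star$. The minimizer lies in $\mathcal X=\{\vx:\vu_i^\top\vx=1,\ \|\vx\|_2\le\varrho\}$, and we run projected stochastic gradient descent on this set.

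To estimate $\nabla f(\vx)$, average $D\,\nabla|\vu_j^\top\vx|^p$ over $\lceil D\rceil$ indices $j$ drawn with probabilities $w_j/D$. For $\vx\in\mathcal X$, the variance of this estimate is at most
\[
p^2\sum_jw_j|\vu_j^\top\vx|^{2p-2}\le p^2\varrho^{p-2}f(\vx).
\]
H\"older's inequality gives $\vy^\top\nabla f(\vx)\le pf(\vx)^{1-1/p}f(\vy)^{1/p}$ for all $\vy$. With~\eqref{eq:round}, this shows that $\|\nabla f(\vx)\|_2^2\le p^2f(\vx)^{2-2/p}\le p^2\varrho^{p-2}f(\vx)$. The resulting unbiased estimate $\vg$ of $\nabla\phi_t(\vx)$ thus satisfies
\[
\E\|\vg\|_2^2\le4t^2p^2\varrho^{p-2}f(\vx)+2p^2\|\vx\|_2^{2p-2}\le4p^2t\varrho^{p-2}\phi_t(\vx).
\]
Take $H=\lceil32p^2t/\gamma^2\rceil$ steps of size $\theta=\gamma/(4p^2t\varrho^{p-2})$. Let $\Phi$ be the average of $\E\phi_t$ over the iterates. Telescoping the squared distance to the minimizer gives
\[
\Phi-\phi^\star\le\frac{(2\varrho)^2}{2\theta H}+\frac\theta2\cdot4p^2t\varrho^{p-2}\,\Phi\le\gamma\phi^\star+\frac\gamma2\Phi .
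\]
By convexity, the average iterate $\overline\vx$ has $\E\phi_t(\overline\vx)\le(1+3\gamma)\phi^\star$. Since always $\phi_t(\overline\vx)\ge\phi^\star$, Markov's inequality gives $\phi_t(\overline\vx)\le(1+6\gamma)\phi^\star$ with probability at least $1/2$.

It remains to evaluate $\phi_t(\overline\vx)$. A sample $tD|\vu_j^\top\overline\vx|^p$ has mean $tf(\overline\vx)\le\phi_t(\overline\vx)$ and lies in $[0,tD\phi_t(\overline\vx)]$. By Bernstein's inequality, $O(tD\gamma^{-2}\log(2/\delta))$ samples give $\phi_t(\overline\vx)$ within a factor $1\pm\gamma$, with failure probability $(\delta/2)^{10}$. We repeat everything $O(\log(2/\delta))$ times and keep the smallest value. Rescaling $\gamma$ and the output gives the stated interval.

A step costs $O(d^2)$: we form $\mR\vx$, read $O(d)$ rows of $\mA$, multiply once by $\mR^\top$, and project onto a ball within a hyperplane. An evaluation sample costs $O(d)$ once $\mR\overline\vx$ is known. Indices are drawn from an alias table that is built once.
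\end{proof}

\begin{theorem}\label{thm:time}
Let $p>2$. With probability at least $0.99$, Algorithm~\ref{alg:fast} returns a number in $(1\pm O(\gamma))\tot_p(\mA)$ within time $\Otil(\nnz(\mA)+d^\omega+\gamma^{-5}d^{p/2+1})$.
\end{theorem}

\begin{proof}
Write $\tot=\tot_p(\mA)$ and $N_0=kDt_\star/\tot$. By Fact~\ref{fact:compare} we have $\tot\ge D/2$, so $N_0\le2kt_\star$. By~\eqref{eq:psi}, the initial $\widehat\psi$ is a valid input to Lemma~\ref{lem:sgd} at level $1$, and a correct estimate at one level is a valid input at the next. Taking $\delta=1/\mathrm{poly}(d/\gamma)$, all estimates in the first $2N_0$ trials are correct with probability $0.999$.

On this event, a trial accepts if $\zeta\le\psi_{t_\star}(i)$, because $\psi_t(i)$ is nonincreasing in $t$. It rejects if $\zeta>(1+\gamma)\psi_{t_\star}(i)$. By~\eqref{eq:psi},
\[
\frac k{(1+\gamma)N_0}\le\sum_i\frac{w_i}D\,\psi_{t_\star}(i)\le\frac k{N_0}.
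\]
So the acceptance indicators lie between two i.i.d.\ Bernoulli sequences with means in $(1\pm\gamma)k/N_0$. By Chebyshev's inequality, with probability $0.999$ the $k$-th acceptance occurs at a trial in $(1\pm3\gamma)N_0$. This proves correctness.

\paragraph{Runtime.} A trial reaches level $2t$ only if $\zeta\le2\psi_t(i)$. By~\eqref{eq:psi}, this has probability at most $2\tot/(Dt)$. The cost of a trial is therefore bounded by a random variable with mean
\[
\Otil(d^2\gamma^{-2})\Bigl(1+\sum_{t=1,2,4,\dots,t_\star/2}2t\cdot\frac{2\tot}{Dt}\Bigr)=\Otil(d^2\gamma^{-2}\tot/D).
\]
By Markov's inequality, with probability $0.999$ the first $2N_0$ trials cost $\Otil(kt_\star d^2\gamma^{-2})=\Otil(\gamma^{-5}d^{p/2+1})$. Fact~\ref{fact:pre} accounts for the other terms.
\end{proof}

\appendix

\section{Omitted proofs: general technical results}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
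By~\eqref{eq:dual}, choose $\vy_j$ with $\mA^\top\vy_j=\vv_j$ and $\|\vy_j\|_q=\|\vv_j\|_*$. Then $\|\sum_j\epsilon_j\vv_j\|_*\le\|\sum_j\epsilon_j\vy_j\|_q$. If $p>2$, then $q<2$, and each coordinate satisfies
\[
\E\Bigl|\sum_j\epsilon_jy_{jk}\Bigr|^q\le\Bigl(\sum_jy_{jk}^2\Bigr)^{q/2}\le\sum_j|y_{jk}|^q.
\]
If $1<p<2$, the inequalities of Jensen, Khintchine, and Minkowski give
\[
\E\Bigl\|\sum_j\epsilon_j\vy_j\Bigr\|_q^2\le(q-1)\Bigl(\sum_k\Bigl(\sum_jy_{jk}^2\Bigr)^{q/2}\Bigr)^{2/q}\le(q-1)\sum_j\|\vy_j\|_q^2 .
\]
If $p=1$, replace $\mA$ by a subspace embedding with $m=O(d\log d)$ rows~\cite{CP15}. This changes $\|\cdot\|_*$ by a constant factor. On $\R^m$, the $\ell_\infty$ norm is within a factor $e$ of the $\ell_{2+\ln m}$ norm, so the last display applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use Yurinskii's observation~\cite[Lemma~6.16]{LT91}. The $j$-th increment of the Doob martingale of $\|\vx\|_*$ is at most $2\tau$ in absolute value, and its conditional variance is at most $\E\|\vx_j\|_*^2$. By Freedman's inequality~\cite[Theorem~1.6]{Fre75}, a martingale with increments bounded by $1$ and total conditional variance at most $b$ rises by $\ell$ with probability at most $e^\ell(b/(\ell+b))^{\ell+b}\le(eb/\ell)^\ell$. Divide by $2\tau$ and take $b=V/(4\tau^2)$.
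\end{proof}

\section{Lower bounds}

In this section $\eta$ is fixed, constants may depend on it, and $o(1)$ refers to $d\to\infty$. A \emph{$K$-approximation algorithm} outputs a number in $[\tot_p(\mA),K\tot_p(\mA)]$ with probability at least $2/3$, for every $\mA$ and all valid weights and replies.

Both proofs construct a random pair $(\mA_0,\mA_1)$, a fixed weight vector, and a rule for replying to queries. We show that if there are few queries, then the following all hold with probability at least $0.9$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the weights are valid for both matrices;
\item $\tot_p(\mA_1)>K\tot_p(\mA_0)$;
\item every reply is valid for both matrices.
\end{enumerate}
This rules out a $K$-approximation. Indeed, run the algorithm on $\mA_0$ and on $\mA_1$ with the same coins, substituting exact values whenever the prescribed ones are invalid. With probability at least $1-\frac13-\frac13-0.1>0$, both runs succeed and (i)--(iii) hold. The two outputs are then equal, which contradicts~(ii).

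\subsection{The case $p=1$}

We build rows whose norms add like an $\ell_1$ sum for up to $J\approx\log d$ terms. This hides a rare heavy row at any of about $\log J$ frequencies, and a query can expose only a constant number of these frequencies. For $\vb\in\R^r$, define the norm
\[
|\vb|_J=\min_{\vb=\vb'+\vb''}\bigl(\|\vb'\|_1+\sqrt J\,\|\vb''\|_2\bigr).
\]

\begin{fact}[\cite{MS90}]\label{fact:ms}
There is an absolute constant $C_0$ such that, for all $\vb$ and all $J>0$, a uniform sign vector $\boldsymbol\epsilon$ satisfies $\Pr[\boldsymbol\epsilon^\top\vb\ge|\vb|_J/C_0]\ge e^{-C_0J}/C_0$.
\end{fact}

\begin{theorem}\label{thm:lb1}
For $p=1$ and $K\ge1$, every black-box $K$-approximation algorithm makes $\Omega((\log\log d)/K)$ sensitivity computations on some matrix with $d$ columns and $O(d^2)$ rows.
\end{theorem}

\begin{proof}
Set $r=\lfloor d^{0.7}\rfloor$, $N=d-r$, $\delta=d^{-0.1}$, and $\lambda=\sqrt{\delta N}=\Theta(d^{0.45})$. Choose $J=\Theta(\log d)$ with $e^{-C_0J}/C_0\ge2\delta$, and let $M=\lfloor\frac14\log_2J\rfloor=\Theta(\log\log d)$. We may assume that $K\le M$ and that the algorithm makes $Q\le M$ queries.

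\paragraph{The matrices.} Take a four-wise independent family of $m=O(d^2)$ sign vectors in $\R^d$~\cite{ABI86}. Let $\mG$ have these vectors, divided by $m$, as its rows. Comparing second and fourth moments gives $\frac12\|\vx\|_2\le\|\mG\vx\|_1\le\|\vx\|_2$. Let $\mB$ consist of the rows of $\mI_d$ and of $\lambda\mG$, and write $\|\vh\|_{\mB}=\sens_1^{\mB}(\vh)$. Then
\begin{equation}\label{eq:B}
\|\vh\|_\infty/(2\lambda)\le\|\vh\|_{\mB}\le\min\bigl(\|\vh\|_\infty,\ 2\|\vh\|_2/\lambda\bigr).
\end{equation}

Let $\mU\in\{\pm1\}^{r\times N}$ be uniformly random. Draw $t$ uniformly from $\{2,4,\dots,2^M\}$. Independently for each $i\in[r]$, let $v_i=8Kt$ with probability $1/t$ and $v_i=0$ otherwise. The matrix $\mV=\mathrm{diag}(v_i)$ has operator norm $\|\mV\|\le8MJ^{1/4}=o(\sqrt J)$. Define
\[
\mP_0=[\,\mU\ \ \mathbf 0\,],\qquad\mP_1=[\,\mU\ \ \lambda\mV\,],\qquad\mA_j=\begin{bmatrix}\mB\\ \mP_j/J\end{bmatrix}.
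\]
Since $\mB$ is fixed, a query specifies $\vh\in\R^d$ and $\vc\in\R^r$ and asks for the sensitivity of $\vh+\mP_j^\top\vc$. By~\eqref{eq:dual}, the exact answer for $\mA_j$ is
\begin{equation}\label{eq:alpha}
\alpha_j=\min_{\vb\in\R^r}\max\bigl(J\|\vc-\vb\|_\infty,\ \|\vh+\mP_j^\top\vb\|_{\mB}\bigr).
\end{equation}
We reply with $\alpha_0$, rounded down to an integer power of $1+\eta/4$ if it is nonzero. The whole run is thus independent of $\mV$.

\paragraph{Proof of (i).} Let $\mu=1+\lambda/\sqrt d\le2$. Give weight $\|\va\|_2/\mu$ to each row $\va$ of $\mB$, and weight $1$ to the other rows. With $\mP=\mP_j/J$, pairwise independence gives $\mM(\vw)=\mu^2\mI+\mP^\top\mP$.

With probability $1-o(1)$ we have $\mU\mU^\top\succeq\frac N2\mI$~\cite[Theorem~4.6.1]{Ver18}, and hence $\mP\mP^\top\succeq\frac N{2J^2}\mI$. Then
\[
\mP\mM(\vw)^{-1}\mP^\top=\mP\mP^\top(\mu^2\mI+\mP\mP^\top)^{-1}
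\]
has all eigenvalues $1-o(1)$. So the rows of $\mP$ satisfy~\eqref{eq:lewis} up to a factor $1+o(1)$.

Now let $\vu=\va/\|\va\|_2$ for a row $\va$ of $\mB$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such $\vu$ has $\|\mP_j\vu\|_2\le O(\sqrt{r\log d})+\lambda\|\mV\|=o(\sqrt N)$. The Woodbury identity gives
\[
1\ge\mu^2\vu^\top\mM(\vw)^{-1}\vu=1-(\mP\vu)^\top(\mu^2\mI+\mP\mP^\top)^{-1}\mP\vu\ge1-\frac{2\|\mP_j\vu\|_2^2}N=1-o(1).
\]
So these rows also satisfy~\eqref{eq:lewis} up to $1+o(1)$, and Fact~\ref{fact:stable} gives (i).

\paragraph{Proof of (ii).} By~\eqref{eq:B}, the rows of $\mB$ contribute $O(d/\lambda+\sqrt d)=O(d^{0.55})$ to $\tot_1(\mA_0)$, and each other row contributes at most $1/J$. Thus $\tot_1(\mA_0)\le(1+o(1))r/J$.

For $\mA_1$, apply~\eqref{eq:alpha} with $\vh=\mathbf0$ and $\vc=\ve_i$. If $\alpha_1\le J/2$, the minimizer has $b_i\ge1/2$, so $\alpha_1\ge\|\mP_1^\top\vb\|_\infty/(2\lambda)\ge v_i/4$. Otherwise $\alpha_1>J/2\ge v_i/4$. Hence, with probability $1-o(1)$,
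\[
\tot_1(\mA_1)\ge\sum_i\frac{v_i}{4J}\ge(2-o(1))\frac{Kr}J .
\]

\paragraph{The rows of $\mB$ cannot be used to cancel $\mU$.} Call $\mU$ \emph{good for $\vh$} if
\begin{equation}\label{eq:good}
|\vb|_J\le2C_0\|\vh+\mP_0^\top\vb\|_{\mB}\quad\text{for all }\vb\in\R^r.
\end{equation}
We claim that for a fixed $\vh$ this fails with probability at most $e^{-r}$. Choose signs $s_k$ with $s_kh_k\ge0$. The signed columns $s_k\mU_{:k}$ are $N$ independent uniform sign vectors. By the Vapnik--Chervonenkis inequality~\cite[Theorem~12.5]{DGL96}, their empirical measure is within $\delta$ of the uniform measure on every halfspace of $\R^r$, except with probability $8(N+1)^{r+1}e^{-N\delta^2/32}\le e^{-r}$.

On this event, Fact~\ref{fact:ms} gives for every $\vb$ a set $S$ of at least $\delta N$ indices $k$ with $s_k(\mU^\top\vb)_k\ge|\vb|_J/C_0$. The vector $\vx=|S|^{-1}\sum_{k\in S}s_k\ve_k$ satisfies
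\[
\|\mB\vx\|_1\le1+\lambda/\sqrt{|S|}\le2\qquad\text{and}\qquad\vx^\top(\vh+\mP_0^\top\vb)\ge|\vb|_J/C_0 .
\]
This proves the claim.

Next we handle adaptivity. Let $\vb^0$ be a minimizer in~\eqref{eq:alpha} for $j=0$, chosen without reference to $\mV$. Taking $\vb=\vc$ shows that $\alpha_0\le\|\vh\|_{\mB}+\|\vc\|_1$. If $\mU$ is good for $\vh$, then $\|\vb^0\|_1\le\sqrt r\,|\vb^0|_J\le2C_0\sqrt r\,\alpha_0$, and so
\[
\|\vh\|_{\mB}+\|\vc\|_1\le\alpha_0+2\|\vb^0\|_1+r\alpha_0/J\le d\,\alpha_0 .
\]
The reply is then one of $O(\log d)$ values determined by the query alone. Fix the coins of the algorithm and restrict its decision tree to these replies. The restricted tree does not depend on $\mU$ and has $(O(\log d))^Q=o(e^r)$ nodes. So with probability $1-o(1)$, $\mU$ is good for the $\vh$ at every node. By induction the run stays in this tree, and~\eqref{eq:good} holds for every query it makes.

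\paragraph{Proof of (iii).} Condition on such a run and consider one query. If $\alpha_0=0$, then $\vh$ and $\vc$ vanish and $\alpha_1=0$. So suppose $\alpha_0>0$, and let $\theta=\eta/24$. By~\eqref{eq:good}, we can write $\vb^0=\vb'+\vb''$ with $\|\vb'\|_1+\sqrt J\|\vb''\|_2\le2C_0\alpha_0$. We always have $\|\mV\vb''\|_2=o(\alpha_0)$. With $y_i=8K|b_i'|/(\theta\alpha_0)$,
\begin{align*}
\Pr\bigl[\|\mV\vb'\|_2>\theta\alpha_0\bigr]
&\le\sum_i\E\min\Bigl(1,\frac{(v_ib_i')^2}{(\theta\alpha_0)^2}\Bigr)
=\frac1M\sum_i\sum_{t=2,4,\dots,2^M}\min\Bigl(\frac1t,\,ty_i^2\Bigr)\\
&\le\frac4M\sum_iy_i=O\Bigl(\frac KM\Bigr).
\end{align*}
The last inequality sums two geometric series, split at $t=1/y_i$. Outside this event, $\|\mV\vb^0\|_2\le2\theta\alpha_0$. By~\eqref{eq:B}, we have $\|(\mP_1-\mP_0)^\top\vb\|_{\mB}\le2\|\mV\vb\|_2$ for every $\vb$. Using $\vb^0$ in~\eqref{eq:alpha} then gives $\alpha_1\le(1+4\theta)\alpha_0$.

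For the reverse inequality, let $\vb^1$ be a minimizer for $j=1$, and put $\vz=\vb^1-\vb^0$ and $\Delta=\|\mV\vb^1\|_2$. Then $\|\vz\|_\infty\le3\alpha_0/J$. Applying~\eqref{eq:good} to $\vb^0$ and $\vb^1$ gives $|\vz|_J\le2C_0(\alpha_0+\alpha_1+2\Delta)$. The definition of $|\cdot|_J$ implies that
\[
\|\vz\|_2^2\le|\vz|_J\max\bigl(\|\vz\|_\infty,\|\vz\|_2/\sqrt J\bigr),
\]
and hence $\|\vz\|_2=O((\alpha_0+\Delta)/\sqrt J)$. Therefore
\[
\Delta\le\|\mV\vb^0\|_2+\|\mV\|\,\|\vz\|_2\le2\theta\alpha_0+o(\alpha_0+\Delta),
\]
so $\Delta\le3\theta\alpha_0$. Using $\vb^1$ in~\eqref{eq:alpha} gives $\alpha_0\le\alpha_1+6\theta\alpha_0$.

Thus $|\alpha_1-\alpha_0|\le\eta\alpha_0/4$, and the reply is valid for both matrices. Altogether, (i)--(iii) fail with probability $O(QK/M)+o(1)$. This must exceed $0.1$, so $Q=\Omega(M/K)$.
\end{proof}

\subsection{The case $p>2$}

Here we hide rare dense rows among coordinate vectors. Let $\Lambda=d^{1/2-1/p}=d^{1/q-1/2}$. A $\Lambda^{-p}$ fraction of dense rows changes the total sensitivity by a constant factor, while one query can test only about $\Lambda^q$ rows. The ratio is $\Lambda^{p-q}=d^{(p-2)^2/(2p-2)}$.

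\begin{theorem}\label{thm:lbp}
For $p>2$ and $K\ge1$, every black-box $K$-approximation algorithm makes $\Omega(d^{(p-2)^2/(2p-2)}/K)$ sensitivity computations on some matrix with $d$ columns and $n=\lceil d^{2p+2}\rceil$ rows.
\end{theorem}

\begin{proof}
We may assume that both $K$ and the number $Q$ of queries are at most $\Lambda^{p-q}$. Set $\pi=2K\Lambda^{-p}=o(1)$, $\theta=\eta/(10p)$, and $L=\lceil(4\Lambda/\theta)^q\rceil=\Theta(d^{1-q/2})$.

\paragraph{The matrices.} Independently for each $i\in[n]$, draw $\vf_i$ uniformly from $\{\pm\ve_1,\dots,\pm\ve_d\}$, draw $\vg_i$ uniformly from $\{\pm d^{-1/2}\}^d$, and draw $\chi_i\in\{0,1\}$ with mean $\pi$. Row $i$ of $\mA_0$ is $\vf_i$. Row $i$ of $\mA_1$ is $\vg_i$ if $\chi_i=1$ and $\vf_i$ otherwise.

\paragraph{Proof of (i) and (ii).} For $s\in\{2,p\}$ we have $\E|\vf_i^\top\vx|^s=\|\vx\|_s^s/d$. Also $\E|\vg_i^\top\vx|^2=\|\vx\|_2^2/d$, and the inequalities of Khintchine and H\"older give $\E|\vg_i^\top\vx|^p=O(\|\vx\|_p^p/d)$. All rows are unit vectors. So by Hoeffding's inequality on a $d^{-p}$-net of the sphere, with probability $1-o(1)$ the averages $\frac1n\|\mA_j\vx\|_s^s$ are within $O(d^{-p})$ of their means for all unit $\vx$. On this event, for both $j$ and all $\vx$,
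\[
\|\mA_j\vx\|_2^2=(1\pm1/d)\tfrac nd\|\vx\|_2^2\qquad\text{and}\qquad\|\mA_j\vx\|_p^p=(1\pm o(1))\tfrac nd\|\vx\|_p^p .
\]
By the first relation, the weights $w_i=d/n$ satisfy~\eqref{eq:lewis} up to a factor $1+O(1/d)$, and Fact~\ref{fact:stable} gives (i). By the second,
\begin{equation}\label{eq:lq}
\sens_p^{\mA_j}(\vv)=(1\pm o(1))\tfrac dn\|\vv\|_q^p\quad\text{for all }\vv .
\end{equation}
Since $\|\vf_i\|_q=1$ and $\|\vg_i\|_q=\Lambda$, with probability $1-o(1)$ we have $\tot_p(\mA_0)\le(1+o(1))d$ and $\tot_p(\mA_1)\ge(2-o(1))Kd$. This is (ii).

\paragraph{The replies.} We maintain a set $R$ of opened indices, initially empty. On a query $\vc$, add to $R$ the $L$ unopened indices with the largest $|c_i|$. Put $\vh=\sum_{i\in R}c_i\vf_i$ and $\vz=\sum_{i\notin R}c_i\vf_i$. We reply with $\frac dnF^p$, where $F=\E_{\vz}\|\vh+\vz\|_q$. The run depends only on the opened $\vf_i$, so all other variables keep their original distribution. Let
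\[
\beta=\max_{i\notin R}|c_i|,\qquad s^2=\sum_{i\notin R}c_i^2,\qquad\nu=\max(\beta,s/\sqrt L).
\]
If $\nu=0$, then $\vz=\mathbf0$ and the bounds below are trivial, so assume $\nu>0$. We claim that, except with probability $2^{-L}$,
\begin{equation}\label{eq:F}
F\ge L^{1/q}\nu/4 .
\end{equation}
By convexity and the symmetry of $\vz$, we have $F\ge\max(\|\vh\|_q,\E\|\vz\|_q)$.

\emph{Case 1: $\nu=\beta$.} Let $\vh^0$ be the part of $\vh$ from previously opened indices, and let $H=\{k:|h^0_k|>\beta/2\}$. If $|H|\ge2L$, then at least $L$ coordinates in $H$ are missed by all $L$ newly opened rows. Otherwise, expose the new rows one at a time. Call a row bad if its nonzero coordinate lies in $H$ or coincides with that of an earlier new row. Each row is bad with conditional probability at most $3L/d$. So at least $L/4$ rows are bad with probability at most $2^L(3L/d)^{L/4}\le2^{-L}$. If fewer are bad, then at least $L/2$ coordinates outside $H$ are hit exactly once, by a row with $|c_i|\ge\beta$. Either way, $\vh$ has at least $L/2$ entries of size at least $\beta/2$, which gives~\eqref{eq:F}.

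\emph{Case 2: $\nu=s/\sqrt L$.} Here $\E\|\vz\|_2^2=L\nu^2$ and $\E\|\vz\|_4^4\le\sum_{i\notin R}c_i^4+3s^4/d\le2L\nu^4$. H\"older's inequality gives
\[
\E\|\vz\|_q^q\ge\frac{(\E\|\vz\|_2^2)^{(4-q)/2}}{(\E\|\vz\|_4^4)^{(2-q)/2}}\ge\frac{L\nu^q}2 .
\]
Changing $\vf_i$ changes $\|\vz\|_q$ by at most $2|c_i|$, so the variance of $\|\vz\|_q$ is at most $s^2$. Thus
\[
\E\|\vz\|_q\ge(\E\|\vz\|_q^2)^{1/2}-s\ge(L/2)^{1/q}\nu-\sqrt L\,\nu .
\]
This gives~\eqref{eq:F} for large $d$, because $q<2$.

\paragraph{Proof of (iii).} By McDiarmid's inequality and~\eqref{eq:F}, the norm $\|\mA_0^\top\vc\|_q=\|\vh+\vz\|_q$ lies in $(1\pm\theta)F$ except with probability
\[
2\exp\bigl(-\theta^2F^2/(2s^2)\bigr)\le2\exp\bigl(-\theta^2L^{2/q-1}/32\bigr).
\]
Both this bound and $2^{-L}$ are $o(1/Q)$.

Except with probability $QL\pi$, no index opened during the run has $\chi_i=1$. In that case $\mA_1^\top\vc-\mA_0^\top\vc$ equals $\vy=\sum_{i\notin R}\chi_ic_i(\vg_i-\vf_i)$. Given the run up to this query, the terms of $\vy$ are independent and centered, so $\E\|\vy\|_2^2=2\pi s^2\le2\pi L\nu^2$. By Markov's inequality, except with probability $2\pi L$,
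\[
\|\vy\|_q\le\Lambda\|\vy\|_2\le\Lambda\nu\le4\Lambda L^{-1/q}F\le\theta F .
\]
Then $\|\mA_j^\top\vc\|_q\in(1\pm2\theta)F$ for both $j$, and by~\eqref{eq:lq} the reply is valid for both matrices.

Altogether, (i)--(iii) fail with probability at most $3QL\pi+o(1)$. This must exceed $0.1$, so $Q=\Omega(1/(L\pi))=\Omega(\Lambda^{p-q}/K)$.
\end{proof}

\begin{remark}
If only single rows may be queried, the same matrices force $\Omega(1/\pi)=\Omega(d^{p/2-1}/K)$ queries, since the reply $d/n$ is valid for every row with $\chi_i=0$. So for $p>2$ the algorithm of~\cite{PWZ23} is optimal among those that query single rows, and combining rows is necessary for the savings in Theorem~\ref{thm:upper}.
\end{remark}

\end{document}
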